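# Sharp Convergence Rates for Dynamic Barrier Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic barrier gradient descent (Gong et al., 2021) minimizes one loss subject to a bound on another, or inside the optimal set of the other (*lexicographic*, or *lexico*, optimization). Its continuous-time analysis bounds the KKT score by $O(1/t)$ when the multipliers stay bounded, and by $O(t^{-1/2})$ in the lexico case. We determine the true exponent for bounded trajectories of *tame* losses, a class containing all real-analytic and all $C^1$ semi-algebraic functions. For the unchanged method, without convexity or constraint qualifications, the rate is $o(t^{-4/3})$, and the exponent $4/3$ is optimal. Trajectories can circle forever, even for $C^k$ losses, but only when the gradient of the secondary loss tends to zero. A normalized barrier removes this behavior and gives convergence at rate $o(t^{-2})$. For tame losses we also improve the discrete-time rate of the method from $O(n^{-1/2})$ to $O(n^{-2/3})$.

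## 1 Introduction

A learning system must often keep two losses small when one of them matters more. Gong et al. (2021) model this by the constrained problem

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad s.t.\quad g(\theta)\le c, \tag{1}$$

and by its lexico limit, in which $f$ only chooses among the minimizers of $g$:

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad s.t.\quad g(\theta)\le g^*:=\inf g. \tag{2}$$

Their Algorithm 1 treats both problems. Their main theorem states that, in continuous time, the penalty $f+\mu[g-c]_+$ decreases at least as fast as a KKT score, provided $\mu$ exceeds the current multiplier. In the lexico case the multiplier is typically unbounded, and three questions remain.

- *Rate.* For the barrier $\beta\|\nabla g\|^\tau$, their theorem yields the rate $O(t^{-1+1/\tau})$, which is $O(t^{-1/2})$ for the default $\tau=2$. What is the correct exponent?
- *Convergence.* Their optimality result for the limit point assumes that the trajectory converges. Must it converge?
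- *Choice of barrier.* Is there a barrier that needs no knowledge of $g^*$ and behaves as well as plain gradient flow?

**Our Contributions** We answer these questions for bounded trajectories of tame losses. Theorem 3.2 improves the rate from $O(t^{-1+1/\tau})$ to $o(t^{-1-1/(\tau+1)})$ for every $\tau>1$ and every threshold $c$. This is faster even than the earlier rate for bounded multipliers. Theorem 3.4 gives matching lower bounds and shows that trajectories need not converge. Theorem 3.5 confines this failure to the case $\nabla f(\theta_t)\to0$ and eliminates it by a change of barrier. Proposition 3.7 treats discrete time.

Some hypothesis beyond those of Gong et al. is necessary. Example 4.1 shows that under their assumptions alone the exponent $1/2$ cannot be improved.

---

**Algorithm 1** Dynamic Barrier Gradient Descent (Gong et al., 2021)

Given a barrier $\phi$ and a step size $\epsilon$, repeat $\theta_{k+1}\leftarrow\theta_k-\epsilon v(\theta_k)$, where

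$$v=\nabla f+\lambda\nabla g,\qquad \lambda=\frac{[\phi-\nabla f^\top\nabla g]_+}{\|\nabla g\|^2}\quad(\lambda=0\text{ where }\nabla g=0). \tag{3}$$

---

## 2 Main Method

Except in Section 3.4, we study the flow $\dot\theta_t=-v(\theta_t)$.

**The Standard Barrier** For $\alpha,\beta>0$, $\tau>1$ and $c\in\mathbb R$, let

$$\phi=\min\big(\alpha(g-c),\ \beta\|\nabla g\|^\tau\big). \tag{4}$$

Gong et al. recommend $\tau=2$. For problem (2) one takes any $c\le g^*$. On a bounded set, a sufficiently negative $c$ gives $\phi=\beta\|\nabla g\|^\tau$.

**The Normalized Barrier** We also consider

$$\phi=\min\left(\alpha(g-c),\ \frac{\beta\|\nabla g\|^2}{\max(\|\nabla f\|^2,\ \|\nabla g\|^{2/3})}\right), \tag{5}$$

where the second entry is $0$ if $\nabla g=0$. It needs no extra parameter or gradient evaluation.

**Evolution of the Losses** Write $\rho=\nabla g^\top v$. By (3), $\rho=\max(\phi,\nabla f^\top\nabla g)$, and $\rho=\phi$ whenever $\lambda>0$. Along the flow,

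$$\tfrac{d}{dt}g=-\rho,\qquad \tfrac{d}{dt}f=-\|v\|^2+\lambda\rho. \tag{6}$$

The term $\lambda\rho$ raises $f$ while $g$ is lowered, and the earlier analysis bounds all of it. We show that most of $\lambda$ is determined by the pair of loss values $(g,f)$. That part has a bounded effect on our estimates along any path on which $g$ is monotone. Only the remainder affects the rate.

## 3 Theoretical Analysis

### 3.1 Basic Characterization: An Integrable Power of the KKT Score

We use the KKT score of Gong et al., with their weight $\nu$ set to $1$:

$$K=\|v\|^2+[\phi]_++\lambda[-\phi]_+ .$$

Other positive weights change only the constants.

A set or function is *tame* if it is definable in the o-minimal structure generated by restricted analytic functions and real powers (Miller, 1994). Real-analytic functions, continuous semi-algebraic functions and their compositions are tame on every closed ball. Examples include squared and cross-entropy losses of networks with sigmoid, softplus or GELU activations.

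**Assumption 3.1.** *The functions $f,g$ are $C^1$ and tame on every closed ball. The curve $\{\theta_t:t\ge0\}$ is locally absolutely continuous, satisfies $\dot\theta_t=-v(\theta_t)$ for almost every $t$, and stays in a closed ball $X$.*

In the upper bounds, $C$ denotes constants that depend on $f,g,X$ and the barrier, but not on the trajectory.

**Theorem 3.2.** *Under Assumption 3.1, with the standard barrier (4),*

$$\int_0^\infty K(\theta_t)^{\gamma}\,dt\le C,\qquad\text{where}\quad \gamma=\frac{\tau+1}{\tau+2}.$$

**Corollary 3.3.** *In the same setting, $\min_{s\in[0,t]}K(\theta_s)\le Ct^{-1-1/(\tau+1)}$, and*

$$\min_{s\in[t,2t]}K(\theta_s)=o\big(t^{-1-1/(\tau+1)}\big).$$

*For $\tau=2$ the rate is $o(t^{-4/3})$.*

Here minima are read as infima if they are not attained. Both claims follow by averaging, since $\int_t^{2t}K^\gamma\to0$. By Markov's inequality, the second bound holds at all but a vanishing fraction of the times in $[t,2t]$.

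### 3.2 Optimality of the Exponent

Bounded gradient trajectories of a tame function have finite length (Kurdyka, 1998). One might therefore expect Theorem 3.2 to hold with $\gamma=1/2$. This is false.

**Theorem 3.4.** *Fix $\tau>1$, $\alpha,\beta>0$ and $c\le0$, and use the barrier (4). In each part below there are losses on $\mathbb R^2$ with $g^*=0$, and a nonempty open set of initial points, for which Assumption 3.1 and the stated conclusion hold.*

*1) Given $0<\gamma'<\gamma$, we have $\int_0^\infty K(\theta_t)^{\gamma'}dt=\infty$. If $\tau\ge2$, we also have $\inf_{t\ge0}\,(1+t)^{1/\gamma'}K(\theta_t)>0$.*

*2) Given $k\ge1$, the losses are $C^k$ and every point of the unit circle is a cluster point of $\theta_t$.*

Thus Theorem 3.2 is sharp for every $\tau>1$, and the exponent in Corollary 3.3 is sharp for every $\tau\ge2$.

### 3.3 Convergence of the Trajectory with Unbounded $\lambda_t$

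**Theorem 3.5.** *Let Assumption 3.1 hold.*

*1) With the barrier (4), $\int_0^\infty\|\nabla f(\theta_t)\|^\tau\|v(\theta_t)\|\,dt\le C$. Unless $\nabla f(\theta_t)\to0$, the trajectory therefore has finite length and converges. In that case $\min_{s\in[t,2t]}K(\theta_s)=o(t^{-2})$ if $\tau\le2$.*

*2) With the barrier (5), $\int_0^\infty\sqrt{K(\theta_t)}\,dt\le C$. Hence the trajectory always converges, and $\min_{s\in[t,2t]}K(\theta_s)=o(t^{-2})$.*

The exponent $2$ in part 2 is optimal already for gradient flow. Take $g\equiv c$ and $f(\theta)=\theta^{2k}$ on $\mathbb R$, with $k\ge2$. Then $K$ has order $t^{-2-1/(k-1)}$.

**The Lexico KKT Condition** Proposition 3.8 of Gong et al. assumes that $\theta_t$ converges and that $v(\theta_t)\to0$. In our setting both assumptions can be dropped.

**Proposition 3.6.** *Let Assumption 3.1 hold with the barrier (4), $c\le g^*$ and $\tau<3$. Suppose $g$ is $C^2$ and $\nabla^2g$ has constant rank near one cluster point $\theta^*$. Then $\theta_t\to\theta^*$, $\nabla g(\theta^*)=0$, and $\nabla f(\theta^*)+\nabla^2g(\theta^*)\omega^*=0$ for some $\omega^*\in\mathbb R^d$.*

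### 3.4 Discrete Time

**Proposition 3.7.** *Let $\nabla f,\nabla g$ be $L$-Lipschitz on a closed ball $X$, and let $g$ be tame on $X$. Run Algorithm 1 with $\phi=\beta\|\nabla g\|^2$, $\beta=n^{-1/3}$ and $\epsilon=n^{-1/3}/(4L)$. If $\theta_0,\dots,\theta_n\in X$, then some $k<n$ satisfies*

$$\|v(\theta_k)\|^2+\|\nabla g(\theta_k)\|^2\le Cn^{-2/3},$$

*where $C$ depends only on $f,g,X$ and $L$.*

### 3.5 Related Works

**Lexicographic Optimization** The closest results are Theorem 3.2 and Proposition 3.7 of Gong et al. (2021). Cao et al. (2025) analyze the same iteration in discrete time and obtain $O(n^{-1/2})$ for the quantity in Proposition 3.7. Their constants are explicit, and they do not assume tameness. Ahmadi et al. (2026) and Cortild et al. (2026) study stochastic variants, and the latter also reach $O(n^{-1/2})$. Merchav and Sabach (2026) allow a non-convex $f$ but require a convex $g$.

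**Constrained Optimization** Bolte and Pauwels (2016) prove convergence of SQP methods for tame programs. Allibhoy and Cortés (2022) study the closely related flow with a linear barrier. Both works use constraint qualifications, which fail for (2).

**Lengths of Tame Trajectories** Comparing a trajectory with a curve of nearly minimal slope is a technique of Kurdyka (1998) and D'Acunto and Kurdyka (2021). Daniilidis and Drusvyatskiy (2017) extend such length bounds to sweeping processes. Lemma 6.1 restates this technique, and Lemma 6.3 adapts it. Our comparison of multipliers is in the spirit of the analysis of the radial derivative by Kurdyka et al. (2000). The main new step is Lemma 6.4, which gives a sharp estimate even when the length is infinite.

## 4 Examples

We write $\lesssim$ and $\asymp$ for bounds up to positive constants.

**Example 4.1 (An Unbounded Trajectory).** Let $\eta>0$ and $\phi=\|\nabla g\|^2$. On $\{x\ge1,\ |y|\le1\}$ put $f=-y$ and $g=x^{-\eta}/\eta+y^2/2$. Extend both to bounded smooth functions with bounded gradients. With $A=x^{-1-\eta}$, the flow for $y>0$ is

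$$(\dot x,\dot y)=(A,-y)+\frac{A}{A^2+y^2}(y,A).$$

Put $\kappa=yA^{-2/3}$. For $\kappa\in[\frac12,2]$ and $x\to\infty$ we have $\dot x\asymp A^{1/3}$ and $\dot\kappa=\kappa^{-2}-\kappa+o(1)$. This region is therefore invariant for large $x$. In it, $K\ge\dot x^2\asymp t^{-2(1+\eta)/(4+\eta)}$, and the exponent tends to $-1/2$ as $\eta\to0$.

**Example 4.2 (A Ratchet).** The following losses prove Theorem 3.4. Choose $j\ge1$ and parameters

$$b=\Big(1+\frac2\tau\Big)(j+1)+1,\qquad m>\max(b,\ j+2+\tau),\qquad q=1+\frac{m+j+1}{\tau-1}. \tag{7}$$

Let $\chi_1,\chi_2$ be non-decreasing, piecewise polynomial $C^{k+1}$ functions, $k\geq1$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Require $\chi_1'\ge1$ on the support of $\chi_2'$.

Write $\theta=(1+z)(\cos\psi,\sin\psi)$ with $\psi\in[-\pi,\pi]$. For $0<z<1/4$ set

$$U_i=2+\frac{\psi}{2\pi}-\chi_i\Big(\frac{\psi}{z^b}\Big),\qquad g=z^q+z^{q+j}U_1,\qquad f=-z^mU_2. \tag{8}$$

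Each $U_i$ lies in $[1,3]$ and is smooth across $\psi=\pm\pi$. Set $f=g=0$ on the unit disc. For $z\ge1/4$, switch off the terms containing $U_i$ by a piecewise polynomial $C^{k+1}$ cutoff that vanishes for $z\ge1/2$.

Around the circle, $f$ slopes gently downward, except for one narrow step upward. At that step $g$ drops steeply, so the barrier pushes the trajectory up the step. The trajectory then makes another turn.

## 5 Conclusion, Limits, Future Directions

On bounded trajectories of tame losses, the default dynamic barrier flow has worst-case KKT exponent exactly $4/3$. The normalized barrier raises it to $2$.

Our constants are not explicit and may depend on the dimension. As in Gong et al., existence of the flow for all time is assumed, because $v$ can be discontinuous where $\nabla g=0$. The integral bounds also hold, with the same proofs, on any finite interval of existence.

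The examples that approach the exponent $4/3$ are $C^1$. We do not know the optimal exponent for smoother losses, or whether analytic losses admit circling trajectories. We do not claim that Proposition 3.7 is sharp.

## References

- M. M. Ahmadi, J. Cao, A. Mokhtari, E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.
- A. Allibhoy, J. Cortés. Control barrier function based design of gradient flows for constrained nonlinear programming. arXiv:2204.01930, 2022.
- J. Bolte, E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* 41, 2016.
- J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. *NeurIPS*, 2025.
- D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580, 2026.
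- D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127, 2021.
- A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. *Ann. Inst. Fourier* 67, 2017.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- C. Gong, X. Liu, Q. Liu. Bi-objective trade-off with dynamic barrier gradient descent. *NeurIPS*, 2021.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
- K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
- R. Merchav, S. Sabach. A first-order method for nonconvex simple bi-level optimization. arXiv:2611.39663, 2026.
- C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68, 1994.

## 6 Proofs

### 6.1 Preliminaries

We use four standard facts (Miller, 1994; van den Dries and Miller, 1996).

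**(T1)** Objects defined from tame ones by first-order formulas are tame. This includes derivatives, infima and suprema. A tame family of nonempty sets has a tame selection.

**(T2)** The domain of a tame function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone. The number of pieces is bounded in a tame family. Hence $\int\|\xi'\|$ is uniformly bounded over a tame family of curves $\xi$ in a bounded set.

**(T3)** A bounded tame set in the plane splits into finitely many cells, compatible with finitely many given tame subsets, on which given tame maps are $C^1$. A cell is a subset of a vertical line, the graph of a $C^1$ function over an open interval, or the open band between two such graphs.

**(T4)** A positive tame function $h$ satisfies $|h'(s)|/h(s)=O(1/s)$ and $|\log h(s)|=O(\log(1/s))$ as $s\downarrow0$.

We also use that an absolutely continuous function has derivative zero almost everywhere on each of its level sets. Finally, along any differentiable curve $\xi$,

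$$(f\circ\xi)'+\lambda(\xi)\,(g\circ\xi)'=v(\xi)^\top\xi'. \tag{9}$$

**Lemma 6.1.** *Let $E$ be a bounded tame set, and let $h:E\to\mathbb R$ and $e:E\to[0,\infty)$ be tame. Suppose $e(\xi)\|\xi'\|\ge1$ for every $C^1$ curve $\xi$ in $E$, defined on an open interval, with $h(\xi(s))=s$. Then*

$$W(s)=\sup\{1/e(x):h(x)=s\}$$

*is integrable on $h(E)$, and is finite outside a finite set.*

*Proof.* Select $\xi_\varepsilon(s)\in h^{-1}(s)$, tame in $(s,\varepsilon)$, with $e(\xi_\varepsilon(s))\le 1/W(s)+\varepsilon$. By (T2),

$$\int\frac{ds}{1/W(s)+\varepsilon}\le\int\|\xi_\varepsilon'\|\le C.$$

Let $\varepsilon\downarrow0$ and use monotone convergence. The set $\{W=\infty\}$ is tame and null, hence finite. ∎

**Lemma 6.2.** *Let $U$ be a bounded open cell in the $(s,r)$-plane, and let $U_\varepsilon$ consist of its points at distance at least $\varepsilon$ from its complement. Let $k,u$ be bounded tame functions on $U$. Assume that $u$ is $C^1$ and that $\partial_ru$ has constant sign, possibly zero. There is a constant $C$ such that*

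$$\left|\int_{\{t:\ \zeta_t\in U_\varepsilon\}}k(\zeta_t)\,\frac{d}{dt}u(\zeta_t)\,dt\right|\le C$$

*for all $\varepsilon,T>0$ and all absolutely continuous curves $\zeta=(s,r):[0,T]\to\mathbb R^2$ with $s$ monotone.*

*Proof.* If $\partial_ru=0$, then $u$ depends on $s$ alone, and the integral is bounded by $\sup|k|\int|u'|<\infty$. Otherwise we may assume $\partial_ru>0$.

Write $\dot u=\frac d{dt}u(\zeta_t)$. The time set is compact, and $u\circ\zeta$ is absolutely continuous near it. By the one-dimensional area formula, the integral equals $\int S(u_0)\,du_0$, where

$$S(u_0)=\sum_{t:\ \zeta_t\in U_\varepsilon,\ u(\zeta_t)=u_0}k(\zeta_t)\operatorname{sign}\dot u(t).$$

The same formula shows that, for almost every $u_0$, this sum is finite and $\dot u$ exists and is nonzero at each of its times. Fix such a $u_0$.

The set $U_\varepsilon\cap\{u=u_0\}$ is the graph of a tame function $r=R(s)$. By (T2), its domain splits into at most $n_0$ points and intervals on which $R$ is continuous and $k(s,R(s))$ is monotone. The number $n_0$ does not depend on $(\varepsilon,u_0)$.

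Fix one piece $J$. Since $s_t$ is monotone, $\{t:s_t\in J\}$ is an interval. On it, $r_t-R(s_t)$ is continuous, and its zeros are exactly the times that this piece contributes to $S(u_0)$. Near each zero it has the sign of $u(\zeta_t)-u_0$. The signs of $\dot u$ at consecutive zeros therefore alternate.

The corresponding values of $k$ form a monotone sequence, so their alternating sum has absolute value at most $3\sup|k|$. Thus $|S(u_0)|\le3n_0\sup|k|$. Integrating over $|u_0|\le\sup|u|$ proves the lemma. ∎

### 6.2 The Two Phases of a Trajectory

In this subsection $\phi$ is either (4) or (5). Put

$$D=\{x\in X:g(x)>c\},\qquad I=\{t:\theta_t\in D\}.$$

On $D$ we have $\rho\ge\phi\ge0$. Hence $I$ is an initial interval, possibly empty, on which $g(\theta_t)$ is non-increasing. By (3), there is a constant $M$ such that

$$\|\nabla f\|\le M,\qquad\lambda\|\nabla g\|\le M,\qquad\|v\|\le2M\qquad\text{on }D. \tag{10}$$

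We first treat the times outside $I$, where $f$ is monotone.

**Lemma 6.3.** *The score $K$ is bounded on $X\setminus D$, and $\int_{t\notin I}\sqrt{K(\theta_t)}\,dt\le C$.*

*Proof.* On $X\setminus D$ put $h=c-g\ge0$. Then $\phi=-\alpha h$ and $K=\|v\|^2+\alpha\lambda h=\nabla f^\top v$. It follows that $K\le\|\nabla f\|^2$ and $\frac d{dt}f=-K$. It therefore suffices to prove $\int dr/\mu(r)<\infty$, where

$$\mu(r)=\inf\{\sqrt{K(x)}:x\in X\setminus D,\ f(x)=r\}.$$

Let $\xi$ be a tame curve in $X\setminus D$ with $f(\xi(r))=r$. Along it put $\ell=|h'|/h$, with $\ell=0$ where $h=0$. By (9), at all but finitely many $r$,

$$1=v^\top\xi'+\lambda h'\le\sqrt K\,\|\xi'\|+K\ell/\alpha. \tag{11}$$

Suppose $\mu=0$ on an interval. Select a tame family $\xi_\varepsilon(r)$ with $K\le\varepsilon^2$. By (T3), there is a rectangle $[r_1,r_2]\times(0,\varepsilon_0)$ with $r_1<r_2$ on which $h(\xi_\varepsilon(r))$ either vanishes identically, or is positive, $C^1$ and monotone in $r$. Integrating (11) and using (T2) and (T4) gives

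$$r_2-r_1=O\big(\varepsilon+\varepsilon^2\log(1/\varepsilon)\big),$$

which is impossible as $\varepsilon\to0$.

So $\mu>0$ outside a finite set, and there we may select $\xi$ with $\sqrt K\le2\mu$. One of the two terms on the right of (11) is at least $1/2$. Hence

$$1/\mu\le4\|\xi'\|+2\sqrt{2\ell/\alpha}.$$

The first term is integrable by (T2). The function $\ell$ is continuous away from finitely many points $r_0$, and near each of them it is $O(1/|r-r_0|)$ by (T4). So $\sqrt\ell$ is integrable as well. ∎

**Lemma 6.4.** *There are a finite set $N$ and a tame integrable function $w\ge1$ on $g(D)$ such that $w(g(x))\|\nabla g(x)\|\ge1$ whenever $x\in D$ and $g(x)\notin N$, and the following holds.*

*Every trajectory admits a function $H\ge0$ with $\int_IH\,dt\le C$ such that, for almost every $t\in I$, one of two alternatives holds. Here $x=\theta_t$ and $w=w(g(x))$.*

*(a) $\|v(x)\|\le H(t)$.*

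*(b) $g(x)\notin N$, and there is $y\in D$ with $g(y)=g(x)$ and $\lambda(y)>\lambda(x)+w\|v(x)\|$, such that*

$$\|v(x)\|\le9\Delta,\qquad\|v(x)\|^2\le9\Delta H(t),\qquad\text{where }\Delta=\min\big(\lambda(y)/w,\ w\phi(y)\big).$$

*The same holds for any larger tame integrable $w$, after its poles are added to $N$.*

*Proof.* **Step 1: the plane of losses.** For $\zeta=(s,r)\in Y:=(g,f)(D)$, let

$$D_\zeta=\{x\in D:g(x)=s,\ f(x)=r\},\qquad\sigma(\zeta)=\inf_{D_\zeta}\|v\|.$$

Fix $s$ and apply Lemma 6.1 with $E=D\cap\{g=s\}$, $h=f$ and $e=\|v\|$. Its hypothesis follows from (9). We obtain

$$\int\frac{dr}{\sigma(s,r)}<\infty\qquad\text{for every }s. \tag{12}$$

In particular $\{\sigma=0\}$ has empty interior. Where $\sigma>0$, select a tame $\Gamma(\zeta)\in D_\zeta$ with $\|v(\Gamma)\|\le2\sigma$, and put $\bar\lambda=\lambda(\Gamma)$. By (T3), split $Y$ into cells such that on every open cell $\sigma>0$, the map $\Gamma$ is $C^1$, and each $\partial_r\Gamma_i$ has constant sign.

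**Step 2: the function $w$.** We claim that $w$ and $N$ can be chosen so that, for $x,y\in D$ with $g(x)=g(y)=s\notin N$,

$$\begin{aligned}
1&\le w(s)\|\nabla g(x)\|,\\
|\lambda(x)-\lambda(y)|&\le w(s)\big(\|v(x)\|+\|v(y)\|\big)&&\text{if }f(x)=f(y),\\
|\lambda(x)+a'(s)|&\le w(s)\|v(x)\|&&\text{if }(s,f(x))\text{ lies in a graph cell }r=a(s).
\end{aligned} \tag{13}$$

For each inequality, apply Lemma 6.1 to the points or pairs at which the left side is nonzero. Take $h=g(x)$, and let $e$ be the factor multiplying $w$, divided by the left side. The hypothesis of that lemma follows, respectively, from these identities along curves parametrized by $s$:

$$1=\nabla g(x)^\top x',\qquad\lambda(x)-\lambda(y)=v(x)^\top x'-v(y)^\top y',\qquad\lambda(x)+a'=v(x)^\top x'.$$

The last two come from (9).

Let $w$ be $1$ plus the sum of the finitely many resulting functions $W$, each extended by zero. Let $N$ contain the points where this sum is infinite, and the abscissae of all cells lying in vertical lines. Redefine $w=1$ on $N$. The rest of the proof uses only (13) and the tameness and integrability of $w$, so $w$ may be enlarged.

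Write $\zeta_t=(s_t,r_t)=(g,f)(\theta_t)$. Since $\dot s=-\rho\le0$ on $I$,

$$\int_Iw(s_t)\rho(\theta_t)\,dt\le\int w(s)\,ds<\infty. \tag{14}$$

**Step 3: exceptional levels and graph cells.** At these times put $H=\|v(\theta_t)\|$, so that (a) holds.

For $\bar s\in N$, the times with $s_t=\bar s$ form an interval. On it, $\dot r=-\|v\|^2$ almost everywhere by (6). So $\int H$ over this interval is at most the integral (12) at $\bar s$.

At almost every time when $s_t\notin N$ and $\zeta_t$ lies in a graph cell $r=a(s)$, we have $\dot r=a'\dot s$. Then (6) and (13) give

$$\|v\|^2=(\lambda+a')\rho\le w\|v\|\rho.$$

So $H\le w\rho$, and (14) applies.

**Step 4: open cells.** Let $\zeta=(s,r)$ lie in an open cell $U$, with $s\notin N$. By (13) and the choice of $\Gamma$,

$$|\lambda(y)-\bar\lambda|\le3w\|v(y)\|\qquad\text{for all }y\in D_\zeta. \tag{15}$$

Call $y\in D_\zeta$ *lifting* if $(\lambda(y)-\bar\lambda)\rho(y)>\frac12\|v(y)\|^2$. Such a point has $\lambda(y)>\bar\lambda\ge0$, so $\rho(y)=\phi(y)$. By (15), it satisfies $\|v(y)\|\le6w\phi(y)$. Using (15) again,

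$$\lambda(y)-\bar\lambda\le\min\big(\lambda(y),\ 18w^2\phi(y)\big). \tag{16}$$

Let $\pi(\zeta)$ be the supremum of $\lambda(y)-\bar\lambda$ over lifting points, or $0$ if there are none. It is tame, and it is finite by (16). Define

$$\delta=\max\Big(\sigma,\ \frac{\pi}{4w}\Big),\qquad H(t)=\frac{\|v(\theta_t)\|^2}{\delta(\zeta_t)}.$$

Whether or not $\theta_t$ is lifting, (6) gives

$$\dot r+\bar\lambda\dot s=-\|v\|^2+(\lambda-\bar\lambda)\rho\le-\tfrac12\|v\|^2+\pi\rho.$$

Applying (9) to $t\mapsto\Gamma(\zeta_t)$ shows that the left side equals $v(\Gamma)^\top\frac d{dt}\Gamma(\zeta_t)$. Dividing by $\delta$, we obtain

$$\tfrac12H\le4w\rho-\sum_{i=1}^dk_i(\zeta_t)\frac d{dt}\Gamma_i(\zeta_t),\qquad k_i=\frac{v_i(\Gamma)}{\delta}.$$

Each $k_i$ is tame and $|k_i|\le2$. Extend it by zero where $s\in N$. Integrate over the times $t\le T$ in $I$ with $\zeta_t\in U_\varepsilon$ and $s_t\notin N$. By Lemma 6.2 and (14), the result is bounded independently of $\varepsilon$, $T$ and the trajectory. Let $\varepsilon\downarrow0$ and $T\to\infty$, and sum over the open cells. Together with Step 3, this gives $\int_IH\le C$.

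**Step 5: the alternatives.** Consider a time covered by Step 4, and let $x=\theta_t$. If $\|v(x)\|\ge\delta$, then (a) holds.

Otherwise $\sigma\le\|v(x)\|<\delta$, so $\delta=\pi/(4w)$. Choose a lifting point $y$ with

$$\lambda(y)-\bar\lambda>\max\big(4w\|v(x)\|,\ \pi/2\big).$$

By (15) at $x$, we have $\lambda(y)>\lambda(x)+w\|v(x)\|$. By (16), we have $\delta\le(\lambda(y)-\bar\lambda)/(2w)\le9\Delta$. Since $\|v(x)\|<\delta$ and $\|v(x)\|^2=\delta H$, alternative (b) holds. ∎

### 6.3 Proof of Theorem 3.2

Since $\gamma>1/2$, Lemma 6.3 handles the times outside $I$. On $I$ we have $K^\gamma\le\phi^\gamma+\|v\|^{2\gamma}$.

First consider $\phi$. It vanishes at almost every time with $s_t\in N$, because $\rho$ does. At the other times, $\phi\ge\min(\alpha(s-c),\beta w^{-\tau})$. For $0<\eta\le1/\tau$, the bound $\phi^{1-\eta}\le\rho\phi^{-\eta}$ therefore gives

$$\int_I\phi^{1-\eta}\,dt\le C\int_{g(D)}\big((s-c)^{-\eta}+w(s)\big)\,ds<\infty. \tag{17}$$

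Taking $\eta=1/(\tau+2)$ bounds $\int_I\phi^\gamma$.

Now consider $v$. In alternative (a), $\|v\|^{2\gamma}\le CH$ by (10). In alternative (b), (10) gives $\phi(y)\le\beta(M/\lambda(y))^\tau$. Hence

$$\Delta^{\tau+1}\le\Big(\frac{\lambda(y)}w\Big)^\tau w\phi(y)\le\beta M^\tau w^{1-\tau}. \tag{18}$$

In particular $\Delta$ is bounded. There are two possibilities for $\phi(x)$.

- If $\phi(x)=\beta\|\nabla g(x)\|^\tau$, then $\phi(x)\ge\beta w^{-\tau}$, and (18) gives $\Delta^{\tau+1}\le M^\tau w\phi(x)$.
- If $\phi(x)=\alpha(g(x)-c)$, then $\phi(y)\le\phi(x)$, so $\Delta^{\tau+1}\le C\Delta\le Cw\phi(x)$.

In both cases $\Delta^{\tau+1}\le Cw\rho(x)$. Since $\gamma=(\tau+1)(1-\gamma)$, Young's inequality yields

$$\|v\|^{2\gamma}\le(9H)^\gamma\big(\Delta^{\tau+1}\big)^{1-\gamma}\le C(H+w\rho).$$

The right side has a bounded integral by Lemma 6.4 and (14). ∎

### 6.4 Proof of Theorem 3.4

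We use the losses (8).

**Regularity.** From (7), $b>j+1$ and

$$\tau(q+j-b)-q=m-j-2-\tau>0. \tag{19}$$

For $1\le i\le k$, derivatives of order $i$ are $O(z^{m-ib})$ for $f$ and $O(z^{q+j-ib})$ for $g$. Both losses are therefore $C^1$, and they are $C^k$ if $\min(m,q+j)>kb$. They are tame by construction.

From now on $z>0$ is small. Then $g\asymp z^q$, and (19) gives $\beta\|\nabla g\|^\tau\le\alpha g\le\alpha(g-c)$. Hence $\phi=\beta\|\nabla g\|^\tau$.

**The velocity.** In the orthonormal (angular, radial) frame, write $\nabla g=(-A,B)$ and $-\nabla f=(P,Q)$, and let $G=\|\nabla g\|$. Since $0\le\partial_zU_i\lesssim1/z$,

$$A=\frac{z^{q+j}}{1+z}\Big(\frac{\chi_1'}{z^b}-\frac1{2\pi}\Big),\quad B\asymp z^{q-1},\quad P=\frac{z^m}{1+z}\Big(\frac1{2\pi}-\frac{\chi_2'}{z^b}\Big),\quad Q\asymp z^{m-1}.$$

Splitting $v$ along and across $\nabla g$ gives

$$-v=\frac{\rho}{G^2}(A,-B)+T\,(B,A),\qquad T=\frac{PB+QA}{G^2},\qquad\rho=\max(\beta G^\tau,\ PA-QB).$$

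The angular velocity is $\Omega:=(1+z)\dot\psi=\rho A/G^2+TB$. We claim that

$$\Omega>0\qquad\text{and}\qquad\rho\lesssim\big(z^{q+j}+[A]_+\big)\,\Omega. \tag{20}$$

*Case 1: $\chi_2'=0$.* Here $P\asymp z^m$ and $A\ge-z^{q+j}$, so $PB+QA\gtrsim z^mG$. Thus $T>0$ and $\|v\|\ge TG\gtrsim z^m$.

If $A\ge B$, then $\Omega\ge\rho A/G^2\ge\rho/(2A)$, which gives (20).

If $A<B$, then $G\asymp B$ and $PA-QB<0$. Hence $\rho=\beta G^\tau\asymp z^{q+j+m}$ by (7). Moreover $TB\gtrsim z^m$, while $\rho|A|/G^2\lesssim z^{m+j+1}$. So $\Omega\gtrsim z^m$, which again gives (20).

*Case 2: $\chi_2'\ne0$.* Here $\chi_1'\ge1$, so $A\asymp G\asymp z^{q+j-b}$ and $A\ge B$. Put

$$\ell=(\tau-1)(q+j-b)=m+(j+1)\Big(\frac2\tau-1\Big)-(\tau-1).$$

Then $\rho A/G^2\gtrsim z^\ell$. On the other hand $|PB+QA|\lesssim z^{m-b+q-1}$, so

$$|T|B\lesssim z^{m+b-2j-2}=z^{\ell+\tau}.$$

Hence $\Omega\ge\rho A/(2G^2)\ge\rho/(4A)$, which proves (20). If $\tau\ge2$, then $\ell<m$, so $\|v\|\gtrsim z^m$ in this case too.

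**Successive turns.** Start at any point with sufficiently small $z>0$. The vector field is locally Lipschitz there, and $z$ stays small because $g$ decreases. Let $t_i$ be the time at which the angle has advanced by $2\pi i$, and put $z_i=g(\theta_{t_i})^{1/q}$.

After time $t_i$ we have $z\le z_i$. So $[A]_+\lesssim z_i^{q+j-b}$, and $[A]_+$ vanishes unless $0\le\psi\le z_i^b$. Integrating (20) with respect to the angle shows that $g$ loses at most $Cz_i^{q+j}$ during the next turn, or during any part of it.

Thus $z\asymp z_i$ throughout that turn. Since $\Omega$ has a positive minimum on compact annuli, the turn is completed, and

$$z_{i+1}\ge z_i(1-Cz_i^j). \tag{21}$$

For $\psi<0$ we have $A<0$, so $\Omega\le P\lesssim z^m$. Each turn therefore spends time $\gtrsim z_i^{-m}$ in that half of the annulus, where $K\gtrsim z_i^{2m}$ by Case 1.

In particular, the trajectory exists for all time and makes infinitely many turns. Also $z\to0$, because $\rho\gtrsim z^{(q-1)\tau}$. Every point of the unit circle is therefore a cluster point. Taking $j=1$ and $m$ large proves part 2.

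**Rates.** By (21), for each fixed $p>0$,

$$z_{i+1}^{-p}-z_i^{-p}\lesssim z_i^{j-p}.$$

With $p=j$ this gives $z_i^j\gtrsim1/(i+1)$. Put $\gamma_0=(m+j)/(2m)$. Then

$$\int_0^\infty K^{\gamma_0}dt\gtrsim\sum_iz_i^{2m\gamma_0-m}=\sum_iz_i^j=\infty.$$

With $p=m+j$, the increments are $\lesssim z_i^{-m}\lesssim t_{i+1}-t_i$. Hence $z^{-(m+j)}\lesssim1+t$ at all times. For $\tau\ge2$ it follows that

$$K(\theta_t)\gtrsim z^{2m}\gtrsim(1+t)^{-1/\gamma_0}.$$

Finally, take $m=b+1$ and let $j\to\infty$. Condition (7) holds for large $j$, and $\gamma_0\to(\tau+1)/(\tau+2)$. Choose $j$ with $\gamma_0\ge\gamma'$. Since $K$ is bounded, part 1 follows. ∎

### 6.5 Proof of Theorem 3.5

By Lemmas 6.3 and 6.4, the integral of $\|v\|$ over the times outside alternative (b) is bounded. In alternative (b) we have $\|v(x)\|\le9w\phi(y)$. Since $w\|\nabla g(x)\|\ge1$, we also have

$$\lambda(y)\|\nabla g(x)\|\ge\lambda(x)\|\nabla g(x)\|+\|v(x)\|\ge\max\big(\|\nabla f(x)\|,\ \|v(x)\|\big). \tag{22}$$

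If $\phi(x)=\alpha(g(x)-c)$, then $\phi(y)\le\phi(x)$, so $\|v(x)\|\le9w\rho(x)$ and (14) applies. We may therefore assume that $\phi(x)$ equals the second entry of the minimum.

1) By (22) and (10), $\|\nabla f(x)\|\|\nabla g(y)\|\le M\|\nabla g(x)\|$. Hence $\|\nabla f(x)\|^\tau\phi(y)\le M^\tau\phi(x)$, and

$$\|\nabla f(x)\|^\tau\|v(x)\|\le9M^\tau w\rho(x).$$

The integral bound follows from (14).

If $\nabla f(\theta_t)\not\to0$, some cluster point $\theta^*$ has $\nabla f(\theta^*)\ne0$. The trajectory then has finite length inside a ball around $\theta^*$. It can cross each annulus in that ball only finitely often, so it converges to $\theta^*$ and has finite total length. For $\tau\le2$, (17) with $\eta=1/2$ then gives $\int\sqrt K<\infty$, which implies the rate.

2) Where $\nabla g\ne0$, the second entry of (5) is $\beta/\Lambda^2$, with

$$\Lambda=\max\big(\|\nabla f\|/\|\nabla g\|,\ \|\nabla g\|^{-2/3}\big).$$

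Since $\phi\le\beta\|\nabla g\|^{4/3}$, formula (3) gives $\lambda(y)\le(1+\beta)\Lambda(y)$.

By (22) and $\|v\|\|\nabla g\|\ge\phi$, the multiplier $\lambda(y)$ is at least both $\|\nabla f(x)\|/\|\nabla g(x)\|$ and $\phi(x)/\|\nabla g(x)\|^2$. The latter equals $\beta\Lambda(x)$ when $\Lambda(x)=\|\nabla g(x)\|^{-2/3}$. So $\lambda(y)\ge\min(1,\beta)\Lambda(x)$.

It follows that $\Lambda(x)\le C\Lambda(y)$, hence $\phi(y)\le C\phi(x)$ and $\|v(x)\|\le Cw\rho(x)$. Thus $\int\|v\|\le C$ by (14).

On $X$, the second entry of (5) is at least $\|\nabla g\|^2/C$. The proof of (17) therefore applies with $\tau=2$ and $\eta=1/2$, giving $\int_I\sqrt\phi\le C$. Together with Lemma 6.3, this proves $\int\sqrt K\le C$. ∎

### 6.6 Proof of Proposition 3.6

The function $t\mapsto\phi(\theta_t)$ is non-negative and integrable by (6). It is uniformly continuous because the speed is bounded. Hence it tends to $0$, and $\phi(\theta^*)=0$. Since $c\le g^*$, this forces $\nabla g(\theta^*)=0$.

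Apply the constant rank theorem to $\nabla g$. Near $\theta^*$, the set $Z=\{\nabla g=0\}$ is a connected $C^1$ manifold, and $\operatorname{dist}(x,Z)\lesssim\|\nabla g(x)\|$. On this manifold $g$ equals $s^*=g(\theta^*)$. Therefore $|g(x)-s^*|\lesssim\|\nabla g(x)\|^2$ near $\theta^*$.

In Lemma 6.4, enlarge $w$ so that $w(s)\ge|s-s^*|^{-1+\eta}$ off $N$, for a small $\eta>0$. Consider alternative (b) with $x$ near $\theta^*$, and let $s=g(x)$. If $\phi(x)=\alpha(s-c)$, then $\|v(x)\|\le9w\rho(x)$ as before. Otherwise $\rho(x)\gtrsim|s-s^*|^{\tau/2}$, and (18) gives

$$\|v(x)\|\lesssim w^{-\frac{\tau-1}{\tau+1}}\lesssim\rho(x)\,|s-s^*|^{(1-\eta)\frac{\tau-1}{\tau+1}-\frac\tau2}.$$

Since $\tau<3$, the last exponent exceeds $-1$ for small $\eta$. The trajectory thus has finite length near $\theta^*$, and so converges to $\theta^*$.

The final step is the usual error-bound argument (compare Cao et al., 2025, Theorem 3.2). By Corollary 3.3, there are trajectory points $x_i\to\theta^*$ with $v(x_i)\to0$. Let $\bar x_i$ be a nearest point of $Z$ to $x_i$. The vectors $\omega_i=\lambda(x_i)(x_i-\bar x_i)$ are bounded, because $\lambda(x_i)\|\nabla g(x_i)\|$ is bounded. Moreover,

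$$v(x_i)=\nabla f(x_i)+\big(\nabla^2g(\theta^*)+o(1)\big)\omega_i.$$

Any cluster point $\omega^*$ of $(\omega_i)$ satisfies the claim. ∎

### 6.7 Proof of Proposition 3.7

Let $M=1+\max_X(\|\nabla f\|+\|\nabla g\|)$. Since $\beta\le1$, we have $\lambda\|\nabla g\|\le M$ and $\|v\|\le2M$ on $X$.

Apply Lemma 6.1 with $E=X$, $h=g$ and $e=\|\nabla g\|$ to obtain $W$. Put $\delta=8ML\epsilon$, and let $\Psi$ be an antiderivative of $\min(W,1/\delta)$. Since $W$ is integrable, the oscillation of $f+2M\Psi(g)$ on $X$ is bounded independently of $n$.

Fix $k$, and write $v=v(\theta_k)$ and $G=\|\nabla g(\theta_k)\|$. On the segment $\theta_k-tv$, $0\le t\le\epsilon$, we have $\|\nabla g\|\le G+\delta$. Hence $1/(G+\delta)\le\Psi'(g)\le1/\delta$ there. Since $L\epsilon\le1/4$,

$$\tfrac d{dt}f\le-\tfrac34\|v\|^2+\beta MG,\qquad\tfrac d{dt}g\le-\beta G^2+L\epsilon\|v\|^2.$$

Using $G^2/(G+\delta)\ge G-\delta$, we obtain, for almost every $t$,

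$$\tfrac d{dt}\big(f+2M\Psi(g)\big)\le-\tfrac12\|v\|^2-\beta MG+2\beta M\delta.$$

Integrate over the $n$ segments and divide by $n\epsilon$. For some $k<n$,

$$\tfrac12\|v(\theta_k)\|^2+\beta M\|\nabla g(\theta_k)\|\le\frac{C}{n\epsilon}+2\beta M\delta\le Cn^{-2/3}.$$

Since $\beta=n^{-1/3}$, both $\|v(\theta_k)\|^2$ and $\|\nabla g(\theta_k)\|^2$ are at most $Cn^{-2/3}$. ∎
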